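# Learning Local Explanations Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing generalization bounds for local explanations require the neighborhoods of training points to overlap, which takes exponentially many samples in high dimension. We show that overlap is unnecessary. For Gaussian or product data with standard neighborhoods, every black-box model, and every class of local explanations, a near-optimal explainer can be learned from a number of samples polynomial in the dimension and in the complexity of the local class. The same holds for arbitrary data when neighborhoods are taken in the latent space of a generator. The key is a compression theorem: a family of explainers indexed by polynomially many bits contains a near-optimal explainer for every model. It follows that locally explainable targets are learnable with polynomially many samples. We prove lower bounds that match up to a constant factor in the exponent.

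## 1 Introduction

A local explanation is a simple function, from a class $\mathcal G_{\rm local}$, that mimics a model $f$ near one input. Li et al. (2021) asked two statistical questions about such explanations. Does a model with good local explanations generalize? And do explanations fitted to a finite sample stay faithful on new data? Their answers involve a *disjointedness factor* $\rho_S$, which measures how little the neighborhoods of the training points overlap. As they point out, the bounds become trivial in high dimension.

This may look unavoidable. An explainer chooses a separate function at every point. With polynomially many samples, the neighborhood of a fresh point typically contains no training data, and we assume nothing about $f$.

Nevertheless, for standard Gaussian data in $\mathbb R^d$ and Gaussian neighborhoods of width $\sigma$, we learn from $m$ examples an explainer $\hat g$ with

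$$
\underbrace{\mathsf{MNF}(f,\hat g)}_{\text{Test fidelity error}}\le\underbrace{\inf_g\mathsf{MNF}(f,g)}_{\text{Best possible}}+\epsilon+\underbrace{O\big(\sqrt{K/m}\big)}_{\text{Complexity term}},\qquad K=k^{\lceil 2r\rceil}(2d)^{O(r\log(2r/\epsilon))}.
$$

Here $\mathsf{MNF}$ is the fidelity measure of Li et al. Two quantities control the bound.

- *Local complexity:* $k$ is the metric entropy of $\mathcal G_{\rm local}$. The class may consist of linear functions, trees, rules or anything else.
- *Locality:* $r=1+1/\sigma^2$ is the ratio of the variance of the data to the variance within a neighborhood. It does not depend on $d$.

Our contributions are as follows.

1. We prove the compression theorem for arbitrary local classes (Theorem 1). This is our main result.
2. We deduce polynomial sample bounds for performance generalization (Theorem 2) and explanation generalization (Theorem 4). In contrast, every bound that is uniform over all explainers needs $e^{\Omega(d)}$ samples (Proposition 4.1).
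3. We show that $d$ disappears from the prediction guarantee if one accepts a factor $\lceil r\rceil$ on the fidelity term (Theorem 3).
4. We show that the factor $r$, the power $k^r$, and the power $d^{\Omega(r\log(1/\epsilon))}$ are all necessary (Theorem 5).

## 2 Related Work

**Statistics of local explanations:** Besides Li et al. (2021), Bhattacharjee & von Luxburg (2024) show that auditing explanations needs a sample size inversely proportional to the mass of the local regions. Bressan et al. (2026) characterize distribution-free learning of neighborhood averages. For unrestricted labels, their answer is the independence number of the neighborhood graph. These parameters all count roughly how many disjoint neighborhoods there are. Our bounds use distributional structure to remain polynomial when that count is exponential.

**Restrictions and low-degree learning:** For constant explanations, Theorem 1 follows from low-degree truncation in the style of Linial et al. (1993). See Chandrasekaran et al. (2026) for recent extensions of that method. It cannot give our result in general: decision trees with $d$ leaves have $k=\tilde O(d)$ but include $d^{\Omega(\log d)}$ orthogonal parities. Mossel & Neeman (2016) and Bhangale et al. (2023) describe the functions whose random restrictions correlate with halfspaces and with product functions, respectively. Those theorems give explicit structure for particular classes. Ours gives an entropy bound for every class.

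**Learning in product spaces:** Holzman et al. (2026) prove uniform laws of large numbers for families with finite VC dimension on axis-parallel lines. Theorem 3 is an approximate version of the product-grid idea from that setting, combined with the label enumeration of Hopkins et al. (2022). Grid arguments multiply the local error, so they say nothing when explanations capture only part of $f$. Theorem 1 has no such loss.

**Tools:** Learning from a distribution-dependent cover goes back to Benedek & Itai (1991). We use Maurey's sampling argument (Pisier, 1981). Our use of negatively correlated noise was suggested by spectral proofs for intersecting families (Friedgut, 2008). Proposition 4.1 is in the spirit of Nagarajan & Kolter (2019).

## 3 Fidelity and Locality

Models, labels and local explanations take values in $[-1,1]$. Spaces are standard Borel, $\mathcal G_{\rm local}$ is pointwise separable, and $C$ denotes an absolute constant.

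Draw a *target* $x\sim D$ and then a *source* $x'\sim N^{\rm mir}_x$. An explainer $g$ measurably assigns a function $g_{x'}\in\mathcal G_{\rm local}$ to each source. Let $\mathcal G$ be the set of all explainers. The mirrored neighborhood fidelity of Li et al. and its optimal value are

$$
\mathsf{MNF}(f,g)=\mathbb E\,(f(x)-g_{x'}(x))^2,\qquad \mathsf{MNF}^*(f)=\inf_{g\in\mathcal G}\mathsf{MNF}(f,g).
$$

We write $\mathsf{MSE}(f)=\mathbb E(f(x)-y)^2$. A subscript $S$ replaces the expectation over the data by the average over a sample $S$ of size $m$. The *consensus* of $g$ is $\bar g(x)=\mathbb E[g_{x'}(x)\mid x]$.

Given an accuracy $0<\epsilon\le1$, let $k\ge1$ be such that, under every probability measure, $\mathcal G_{\rm local}$ has an $L^2$ cover of radius $\epsilon/40$ and size at most $e^k$. For pseudo-dimension $V$, one can take $k=O(V\log(2/\epsilon))$ (Haussler, 1995).

**Definition 3.1 (Observation models).** An observation model is a random vector $X$ with observations $U_a$, $0<a\le1$, of one of two kinds.

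- *Gaussian:* $X=\beta_1$ and $U_a=\beta_{1-a}$, for a standard Brownian motion $\beta$ in $\mathbb R^d$. Here we set $q=1$.
- *Masked:* Each coordinate $X_i$ has a *report* $R_i$. The $d$ pairs $(X_i,R_i)$ are independent, and $\Pr(R_i\in\cdot\mid X_i)\le q\,\nu_i(\cdot)$ for some probability measures $\nu_i$. Given independent uniform variables $\zeta_i\in[0,1]$, the observation $U_a$ shows $R_i$ if $\zeta_i\le1-a$ and a blank otherwise.

**Definition 3.2 (Locality).** For $r>1$, the pair $(D,N^{\rm mir})$ is *$r$-local* if $(x,x')$ has the law of $(\Psi(X),\Lambda(U_{1/r},\xi))$ for some observation model, measurable maps $\Psi,\Lambda$, and independent randomness $\xi$.

**Understanding locality.** The definition says that a source leaves at least a $1/r$ share of the target's randomness undetermined. Appendix A verifies the following examples, where $\Phi$ is the normal distribution function.

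| Data | Source | $r$ |
|---|---|---|
| $\mathcal N(\mu,\Sigma)$ | $\mathcal N(x,\sigma^2I)$ | $1+\lambda_{\max}(\Sigma)/\sigma^2$ |
| Independent features with $q$ values | Mask or resample each feature with probability $p$ | $1/p$ |
| Independent features in $[-H,H]$ | $\mathcal N(x,\sigma^2I)$ | $1/\Phi(-H/\sigma)$ |
| $\Psi(X)$ for any generator $\Psi$ and Gaussian $X$ | $\Psi(\sqrt{1-p}\,X+\sqrt p\,Z)$, with $Z$ Gaussian | $1/p$ |

## 4 Generalization of Model Performance via Compression

**Key technical challenge: $\mathcal G$ is too large.** No sharper analysis of uniform convergence over $\mathcal G$ can help.

**Proposition 4.1.** *Let $D=\mathcal N(0,I_d)$ and $N^{\rm mir}_x=\mathcal N(x,\sigma^2I)$, and let $\mathcal G_{\rm local}$ contain the constants $0$ and $1$. There is $c=c(\sigma)>0$ such that every sample $S$ admits an explainer $g$ with the following properties.*

1. *For $f\equiv1$, we have $\mathsf{MNF}_S(f,g)\le e^{-cd}$ but $\mathsf{MNF}(f,g)\ge1-me^{-cd}$.*
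2. *For labels $y\equiv1$, some $f$ has $\mathsf{MSE}_S(f)=0$, $\mathsf{MNF}_S(f,g)\le e^{-cd}$ and $\mathsf{MNF}(f,g)\le me^{-cd}$, but $\mathsf{MSE}(f)=1$.*

Our main theorem says that almost all of $\mathcal G$ can be discarded before seeing $f$.

**Theorem 1 (Compression).** *Let $(D,N^{\rm mir})$ be $r$-local, let $J>r$ be an integer, and put*

$$
K=k^J\,(2dq)^{C\frac{J^2}{J-r}\ln(J/\epsilon)}.
$$

*There is $\mathcal G_\epsilon\subseteq\mathcal G$ with $\ln|\mathcal G_\epsilon|\le K$ such that every $g\in\mathcal G$ has a $g^*\in\mathcal G_\epsilon$ satisfying*

$$
\|\bar g-\bar g^*\|_{L^2(D)}\le\epsilon\qquad\text{and}\qquad\mathsf{MNF}(f,g^*)\le\mathsf{MNF}(f,g)+\epsilon\ \text{ for all }f.
$$

The choice $J=\lceil2r\rceil$ gives the bound in the introduction. The choice $J=\lfloor r\rfloor+1$ brings the exponent of $k$ within one of optimal.

**Understanding the proof.** Suppose that two sources for the same target could be coupled so as to be independent of each other. Then one short list of random first sources would be representative for a typical second source. The explanations on that list would determine the explainer's correlation with every other explainer under this coupling.

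For wide neighborhoods, negatively correlated noise provides such a coupling. The consensus, however, corresponds to *uncorrelated* noise. We bridge the gap by analytic continuation in the noise correlation, from a window of length about $1/d$. This costs $d^{O(\log(1/\epsilon))}$. For narrow neighborhoods, we apply the argument conditionally to widen them in $J-1$ steps.

**Main consequence.** Let $\Gamma=\sqrt{8(K+\ln(2/\delta))/m}$ and $f^*(x)=\mathbb E[y\mid x]$.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-\delta$, all $f$ and all $g\in\mathcal G_\epsilon$ satisfy*

$$
\mathsf{MSE}(f)\le4\,\mathsf{MSE}_S(f)+2\,\mathsf{MNF}(f,g)+4\,\mathsf{MNF}_S(f,g)+2\Gamma.
$$

*On the same event, the minimizer $\hat h$ of $\mathsf{MSE}_S$ over $\{\bar g:g\in\mathcal G_\epsilon\}$ satisfies*

$$
\mathsf{MSE}(\hat h)-\mathsf{MSE}(f^*)\le\mathsf{MNF}^*(f^*)+\epsilon+2\Gamma.
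$$

The first inequality has the form of Theorem 1 of Li et al., with a polynomial complexity term. The second makes local explainability of the target a sufficient inductive bias. With a larger constant, the dimension drops out.

**Theorem 3.** *Let $(D,N^{\rm mir})$ be $r$-local and $J=\lceil r\rceil$. Suppose $\mathcal G_{\rm local}$ has Rademacher complexity at most $\sqrt{k_0/n}$ on any $n$ points, for all $n$, where $k_0\ge1$. Then $(Ck_0J^2/\epsilon^2)^J\epsilon^{-3}$ labeled examples suffice to learn $\hat h$ with*

$$
\mathbb E\,\mathsf{MSE}(\hat h)-\mathsf{MSE}(f^*)\le J\cdot\mathsf{MNF}^*(f^*)+\epsilon.
$$

**Takeaway.** Narrower neighborhoods still trade better fidelity for a higher statistical cost. For these distributions, their width sets the degree of a polynomial, even when they do not overlap.

**Caveats.** The results are statistical, and we make no claim about running time. The learners use the law of $(x,x')$. For Gaussian or discrete product data, polynomially many unlabeled examples can replace this knowledge (Appendix A).

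Some assumption on that law is necessary. Let $D$ be uniform on $e^{cd}$ points at mutual distance at least $\sqrt d$, with $c=c(\sigma)$ small. A Gaussian source then identifies its target with high probability. Constants explain every $f$, yet a random $f$ cannot be learned from $o(e^{cd})$ examples.

## 5 Generalization of Learned Explanations

We now fix any model $f$, known only through its values on $S\sim D^m$.

**Theorem 4.** *In the setting of Theorem 1, with probability at least $1-\delta$, every $g\in\mathcal G_\epsilon$ has $|\mathsf{MNF}(f,g)-\mathsf{MNF}_S(f,g)|\le\Gamma$. On this event, the minimizer $\hat g$ of $\mathsf{MNF}_S(f,\cdot)$ over $\mathcal G_\epsilon$ satisfies*

$$
\mathsf{MNF}(f,\hat g)\le\mathsf{MNF}^*(f)+\epsilon+2\Gamma.
$$

**Understanding the bound.** Every explanation produced by $\hat g$ belongs to $\mathcal G_{\rm local}$. The comparison is with the best explainer that knows $f$ everywhere, and its constant is one. The model $f$ need not be smooth, learnable or well explained.

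**Takeaway.** Li et al. propose minimizing the same empirical objective separately at each source. Minimizing it over $\mathcal G_\epsilon$ ties the sources together, so distant examples inform each explanation.

## 6 Lower Bounds

We test the exponents on polynomial explanations, which include the constant and linear explanations used in practice.

**Theorem 5.** *Consider either $\mathcal N(0,I_d)$ with Gaussian neighborhoods and $r=1+\sigma^{-2}$, or the uniform distribution on $\{\pm1\}^d$ with masking probability $1/r$. Let $\mathcal G_{\rm local}$ consist of polynomials of degree at most $s$, clipped to $[-1,1]$. For $j\ge1$, $d\ge7j^2$ and $0<\lambda\le1$, put*

$$
N=\lfloor d/j\rfloor^j,\qquad\alpha=\Pr[\mathrm{Bin}(j,1/r)\le s].
$$

*There is a random $f$ such that every function $\hat g_{x'}(x)$ computed from $m$ random examples labeled by $f$ satisfies*

$$
\mathbb E\,\mathsf{MNF}(f,\hat g)\ge\lambda(1-\lambda-m/N),\qquad\text{while}\qquad\mathbb E\,\mathsf{MNF}^*(f)\le\lambda(1-\alpha).
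$$

The function $\hat g$ may ignore $x'$, so the theorem also applies to predictors. Fix all parameters except $d$, and let $d\to\infty$. Then $k,k_0=O(d^s)$.

**The exponents in Theorems 1, 2 and 4.** For small $\epsilon$, take $j=j_1+j_2$ with $j_1=\lfloor rs\rfloor$ and $j_2=\lfloor\frac{r-1}2\ln\frac1{64\epsilon}\rfloor$. A binomial with mean at most the integer $s$ has median at most $s$. Hence $\alpha\ge\frac12(1-1/r)^{j_2}\ge4\sqrt\epsilon$. With $\lambda=\alpha/2$ and $m\le\alpha N/4$, the expected excess error is at least $\alpha^2/8\ge2\epsilon$. Excess error $\epsilon$ therefore requires

$$
m=\Omega\Big(k^r\,d^{\frac{r-1}2\ln\frac1{64\epsilon}-2}\Big).
$$

For $r\ge2$ and $\epsilon\le1/(Cr)$, the optimal sample size for these classes thus satisfies

$$
\log m=\Theta\big(r\log k+r\log(1/\epsilon)\log d\big).
$$

**The factor in Theorem 3.** Let $0<r'<r$, and take $s=0$, $j=1$, $\lambda=(1-r'/r)/3$. With $m\le\lambda d$, the expected error exceeds $r'\,\mathbb E\,\mathsf{MNF}^*(f)$ by at least $\lambda^2$. No factor below $r$ admits a dimension-free bound.

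**The exponent in Theorem 3.** Take $j=\lfloor r's\rfloor$ with $r'<r$ and $s$ large, so that $\alpha$ is close to one. With $\lambda=1/4$, any fixed factor with additive error below $1/16$ requires $\Omega(k_0^{r'-1/s})$ examples. For integer $r$, both the factor and the exponent of $k_0$ in Theorem 3 are therefore optimal.

## 7 Conclusion and Future Work

For $r$-local neighborhoods, both generalization questions of Li et al. have polynomial answers for every local class. Three problems remain: (1) extending Theorem 1 to input-space neighborhoods under all strongly log-concave distributions; (2) closing the gap between the exponents $r$ and $\lfloor r\rfloor+1$ of $k$; and (3) finding efficient algorithms for classes such as decision trees.

## A More on Locality

**Gaussian examples.** In the Gaussian model,

$$
U_a=(1-a)X+\sqrt{a(1-a)}\,Z\tag{1}
$$

with $Z$ standard Gaussian and independent of $X$. Dividing by $\sqrt{1-a}$ gives the last row of the table. For the first row, put $\varsigma^2=\sigma^2/\lambda_{\max}(\Sigma)$ and $a=\varsigma^2/(1+\varsigma^2)$, so that $U_a/(1-a)=X+\varsigma Z$. With $\xi$ standard Gaussian, take

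$$
x=\mu+\Sigma^{1/2}X,\qquad x'=\mu+\Sigma^{1/2}U_a/(1-a)+(\sigma^2I-\varsigma^2\Sigma)^{1/2}\xi.
$$

**Product examples.** For the second row, take $R_i=X_i$ and $\nu_i$ uniform. For the third, let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. When $|x_i|\le H$, the density $\varphi_\sigma(v-x_i)$ dominates $\frac12\varphi_\sigma(|v|+H)$, which has mass $\Phi(-H/\sigma)\le\frac12$. Use this common part to fill in blanks, and use the normalized remainder as the report. The report density is at most $2\max_{|u|\le H}\varphi_\sigma(v-u)$, so $q=2+2H/\sigma$ suffices.

**Mixtures.** Theorems 1, 2 and 4 extend to mixtures of $n$ distributions that are $r$-local for the same $N^{\rm mir}$, with $K$ replaced by $nK$. The function $\bar g$ is the same for all components, so one intersects the $n$ partitions built in the last step of Appendix B.3.

**Unknown distributions.** Changing $D$ by $\tau$ in total variation, with $N^{\rm mir}$ fixed, changes every expected loss by at most $4\tau$. It therefore suffices to build the learner from an estimate of $D$ in the same family. Standard estimates use $O(d^2/\tau^2)$ unlabeled examples for Gaussians and $O(dq/\tau^2)$ for products on $q$ symbols.

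## B Proof of the Compression Theorem

### B.1 Extrapolation

**Lemma B.1.** *Let $-1<-\kappa\le z_0<0$, let $0<\Delta\le1$, and let $t$ be a positive integer. There are finitely many points $z_l\in[z_0,\min(z_0+\Delta,0)]$ and weights $A_l\ge0$, with $\sum_lA_l\le(2e/\Delta)^t$, such that every $\psi(z)=\sum_{j\ge0}w_jz^j$ with $\sum_j|w_j|\le W$ satisfies*

$$
|\psi(0)|\le W\kappa^t+\sum_lA_l|\psi(z_l)|.
$$

*Proof.* If $z_0+\Delta\ge0$, use the point $0$ with weight one. Otherwise let $z_l=z_0+l\Delta/t$ for $1\le l\le t$, and form the Blaschke product $\Pi(z)=\prod_l\frac{z-z_l}{1-z_lz}$. The residue theorem gives

$$
\frac1{2\pi i}\oint_{|z|=1}\frac{\psi(z)}{z\Pi(z)}\,dz=\frac{\psi(0)}{\Pi(0)}+\sum_l\frac{\psi(z_l)}{z_l\Pi'(z_l)}.
$$

The left side has modulus at most $W$, because $|\Pi|=1$ on the circle. Also $|\Pi(0)|\le\kappa^t$ and $|\Pi(0)/z_l|\le1$. So the inequality holds with $A_l=1/|\Pi'(z_l)|$. Since $0<1-z_jz_l\le1$,

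$$
|\Pi'(z_l)|\ge\prod_{j\ne l}|z_l-z_j|=(\Delta/t)^{t-1}(l-1)!\,(t-l)!.
$$

Hence $\sum_lA_l\le(2t/\Delta)^{t-1}/(t-1)!\le(2e/\Delta)^t$. ∎

### B.2 Widening the neighborhoods

Fix an observation model and a finite set $\Theta$. Let $\theta$ be uniform on $\Theta$ and independent of the model. Norms and inner products are in $L^2$ and average over $\theta$ as well, unless it is fixed by a subscript.

A *family at level $a$* is a function $g(\theta,X,U_a)\in[-1,1]$. It is *$k$-simple* if there are partitions $\mathcal P_u$ of $\Theta$, measurable in $u$ and each with at most $e^k$ cells, such that the function $g(\theta,\cdot,u)$ depends on $\theta$ only through its cell in $\mathcal P_u$.

For $c\ge a$, let $T_cg=\mathbb E[g\mid\theta,X,U_c]$. This is a contraction. For $a\le b\le c$, the observations $U_a$ and $U_c$ are independent given $(X,U_b)$, so $T_cT_bg=T_cg$.

**Lemma B.2.** *Let $0<a,b<c\le1$ and $0<\kappa<1$ satisfy $(c-a)(c-b)\le\kappa^2ab$. Let $0<\eta\le1$, let $t\ge1$ be an integer with $\kappa^t\le\eta$, and put $M=300(11dq)^{2t}\eta^{-4}$. Suppose $g$ is $k$-simple at level $a$ and $h$ is $\ell$-simple at level $b$, where $\ell\ge1$. Then some $k\ell M$-simple family $h'$ at level $c$ satisfies*

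$$
\|T_cg-h'\|^2\le\|T_cg-T_ch\|^2+14\eta.
$$

*Proof.* **Step 0: reduction to $c=1$.** Condition on $U_c$. In the Gaussian case, restarting and rescaling the Brownian motion gives a Gaussian model with levels $a/c$ and $b/c$. In the masked case, the blank coordinates form a masked model with these levels. The other coordinates of $X$ are conditionally independent of the blank ones and receive no new reports, so we carry them along as an extra argument. The hypothesis on $\kappa$ is unchanged.

It therefore suffices to treat $c=1$. Write $\bar g=T_1g$ and $\bar h=T_1h$. We will find a partition of $\Theta$ into at most $e^{k\ell M}$ cells whose cell-averaging operator $Q$ satisfies

$$
\|\bar g-Q\bar g\|^2\le\|\bar g-\bar h\|^2+14\eta.\tag{2}
$$

For general $c$, choose the best such partition for each value of $U_c$, let $h'$ be the resulting average of $T_cg$, and integrate (2). There are finitely many partitions, so this choice is measurable.

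**Step 1: a family of couplings.** Put

$$
z_0=-\sqrt{(1-a)(1-b)/(ab)}\in[-\kappa,0),\qquad\Delta=1/(2dq).
$$

For $z\in[z_0,0]$ we construct a law $P_z$ of $(X,U,U')$ in which $(X,U)$ has the law of $(X,U_a)$ and $(X,U')$ has the law of $(X,U_b)$.

*Gaussian case.* Use (1) for both observations, with noise vectors whose corresponding coordinates have correlation $z$. Corresponding coordinates of $U$ and $U'$ then have correlation $\omega=\sqrt{ab}\,(z-z_0)$.

*Masked case.* Use two report vectors that are independent given $X$. Choose the sets $B,B'$ of shown coordinates independently of $X$ and the reports, and independently across coordinates. Their indicators have means $1-a$ and $1-b$ and correlation $z$. Equivalently,

$$
\Pr(i\in B\cap B')=\omega=\sqrt{ab(1-a)(1-b)}\,(z-z_0).
$$

This is possible because $a+b>1$, so each coordinate can use a mixture of the disjoint coupling and the independent coupling.

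In both cases write $U=(B,V)$ and $U'=(B',V')$, where $V,V'$ are the observed values. In the Gaussian case $B=B'=\{1,\dots,d\}$. We need two properties of $P_z$.

*(i) Power series.* For bounded functions $\phi(X,U)$ and $\phi'(X,U')$,

$$
\mathbb E_z[\phi\phi']=\sum_{j\ge0}w_jz^j,\qquad\sum_j|w_j|\le\|\phi\|\|\phi'\|,\qquad w_0=\big\langle\mathbb E[\phi\mid X],\mathbb E[\phi'\mid X]\big\rangle.
$$

To see this, fix $X$. In the Gaussian case, expand in orthonormal Hermite polynomials of the noise. In the masked case, average out the reports and expand in products of standardized mask indicators. Corresponding basis functions of degree $j$ have inner product $z^j$, and all other pairs are orthogonal. Cauchy–Schwarz and Parseval give the bound on the coefficients.

*(ii) Near independence.* Given $(B,B')$, let $L$ be the density of $(V,V')$ with respect to the product of its marginals. If $z\le z_0+\Delta$, the second moment of $L$ under that product, averaged over $(B,B')$, is at most $2$.

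In the Gaussian case this moment equals $(1-\omega^2)^{-d}\le2$. In the masked case, only coordinates in $B\cap B'$ contribute. For such a coordinate, the densities of the two reports with respect to $\nu_i$ satisfy $p(v,v')\le q\,p(v)$. Therefore

$$
\iint\frac{p(v,v')^2}{p(v)p(v')}\,d\nu_i\,d\nu_i\le q\iint\frac{p(v,v')}{p(v')}\,d\nu_i\,d\nu_i\le q.
$$

The averaged moment is at most $\mathbb E\,q^{|B\cap B'|}\le(1+\omega q)^d\le e^{1/2}<2$.

**Step 2: a short list of sources.** Put $A=(11dq)^t$ and $n=\lceil144A^2\ell/\eta^2\rceil$. Draw $n$ independent copies of the full report vector, or of $U$ in the Gaussian case. Call this the *list*. For each mask $B$, let $V^1,\dots,V^n$ be the restrictions of its entries to $B$.

Let $Q_B$ average over the cells of the common refinement of the partitions $\mathcal P_{(B,V^i)}$ of $g$. This refinement has at most $e^{nk}$ cells. Define

$$
\tilde g=g-Q_Bg,\qquad\psi_{\theta\theta'}(z)=\mathbb E_z\big[\tilde g(\theta,X,U)\,h(\theta',X,U')\big].
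$$

Fix $z\in[z_0,\min(z_0+\Delta,0)]$ and condition on $(B,B',V')$. Let $F_{\theta\theta'}$ be the conditional expectation of $g(\theta,X,U)h(\theta',X,U')$ under $P_z$. Let $F_{\theta\theta'}(v)$ be the same expectation conditioned further on $V=v$. Then

$$
\hat F_{\theta\theta'}=\frac1n\sum_{i=1}^nL(V^i,V')\,F_{\theta\theta'}(V^i)
$$

is an unbiased estimate of $F_{\theta\theta'}$.

The conditioning fixes $U'$, and $h$ is $\ell$-simple. So for each $\theta$ there are at most $e^\ell$ distinct functions $F_{\theta\theta'}(\cdot)$, all bounded by one. Symmetrization, Massart's finite-class inequality and (ii) give

$$
\mathbb E\max_{\theta'}|F_{\theta\theta'}-\hat F_{\theta\theta'}|\le2\sqrt{\frac{2\ln(2e^\ell)\cdot2}{n}}\le6\sqrt{\ell/n},
$$

where the expectation is over the list and $(B,B',V')$.

The estimate $\hat F_{\theta\theta'}$ depends on $\theta$ only through the functions $g(\theta,\cdot,(B,V^i))$. Hence $(I-Q_B)\hat F=0$, with $Q_B$ acting on the first index. It follows that

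$$
\psi_{\theta\theta'}(z)=\mathbb E_z\big[\big((I-Q_B)(F-\hat F)\big)_{\theta\theta'}\big].
$$

Cell averaging preserves the uniform measure on $\Theta$. So, on average over the list,

$$
\mathbb E_\theta\max_{\theta'}|\psi_{\theta\theta'}(z)|\le12\sqrt{\ell/n}\le\eta/A.
$$

By (i), Lemma B.1 applies to each $\psi_{\theta\theta'}$ with $W=2$, and its weights sum to at most $(4edq)^t\le A$. Its points and weights do not depend on the list. We can therefore fix a list for which

$$
\mathbb E_\theta\max_{\theta'}\big|\langle\bar g_\theta-p_\theta,\bar h_{\theta'}\rangle\big|\le3\eta,\qquad\text{where }p=\mathbb E[Q_Bg\mid\theta,X].\tag{3}
$$

**Step 3: a single partition.** Since $B$ is independent of $X$, we have $p=\mathbb E_B\,p_B$, where $p_B=Q_B\,\mathbb E[g\mid\theta,X,B]$ is bounded by one. An average over $n'=\lceil\eta^{-2}\rceil$ independent masks has mean squared error at most $1/n'$. So there are masks $B_1,\dots,B_{n'}$ for which $\hat p=\frac1{n'}\sum_ip_{B_i}$ satisfies $\|p-\hat p\|\le\eta$.

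Let $Q$ average over the common refinement of the partitions defining $Q_{B_1},\dots,Q_{B_{n'}}$. This refinement has at most $e^{nn'k}\le e^{k\ell M}$ cells. The operator $Q$ is an orthogonal projection, and $Q\hat p=\hat p$. By (3),

$$
\langle(I-Q)\bar g,(I-Q)\bar h\rangle=\langle\bar g-p,(I-Q)\bar h\rangle+\langle p-\hat p,(I-Q)\bar h\rangle\le6\eta+\eta.
$$

Finally, apply $\|u\|^2\le\|u-v\|^2+2\langle u,v\rangle$ with $u=(I-Q)\bar g$ and $v=(I-Q)\bar h$. This gives (2). ∎

### B.3 Proof of Theorem 1

Let $\tau=\epsilon/40$. Take any finite set of explainers $\{g^\theta\}_{\theta\in\Theta}$ whose consensus functions are at least $9\tau$ apart in $L^2(D)$. We first bound $|\Theta|$.

**Forming a simple family.** For each source $x'$, cover $\mathcal G_{\rm local}$ at radius $\tau$ under the conditional law of $x$ given $x'$. This partitions $\Theta$ into at most $e^k$ cells. Replacing $g^\theta_{x'}$ by its cell average has mean squared error at most $\tau^2$. As before, using the best partition makes the choice measurable.

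Substitute $x=\Psi(X)$ and $x'=\Lambda(U_{1/r},\xi)$. As in Step 3, the expectation over $\xi$ is within $\tau$ of an average over $n_0=\lceil\tau^{-2}\rceil$ fixed values of $\xi$. That average is a $kn_0$-simple family $g$ at level $1/r$. Moreover, $T_1g$ is within $2\tau$ of $\mathbb E[g^\theta_{x'}(x)\mid\theta,X]$.

**Iterating.** Set

$$
a_j=\frac1r+(j-1)\frac{1-1/r}{J-1},\qquad\kappa^2=\frac{r-1}{J-1},\qquad\eta=\frac{\tau^2}{14J},\qquad t=\Big\lceil\frac{2J}{J-r}\ln\frac1\eta\Big\rceil.
$$

Then $a_1=1/r$, $a_J=1$ and $\kappa^t\le\eta$. We also have $a_{j+1}-a_j=\kappa^2a_1$ and $a_{j+1}-a_1\le a_j$. So Lemma B.2 applies with $(a,b,c)=(a_1,a_j,a_{j+1})$.

Let $h_1=g$, and obtain $h_{j+1}$ by applying the lemma to $g$ and $h_j$. Since $T_{a_{j+1}}g=T_{a_{j+1}}T_{a_j}g$,

$$
\|T_{a_{j+1}}g-h_{j+1}\|^2\le\|T_{a_j}g-h_j\|^2+14\eta.
$$

Thus $\|T_1g-h_J\|\le\tau$, and $h_J$ is $K'$-simple with $K'=(kn_0)^JM^{J-1}$.

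**Counting.** The observation $U_1$ is constant, so there are at most $e^{K'}$ distinct functions $h_J(\theta,\cdot)$. Take conditional expectations given $x$. We obtain at most $e^{K'}$ functions that approximate the $\bar g^\theta$ with mean squared error at most $9\tau^2$.

By Markov's inequality, at least half of the $\bar g^\theta$ lie within $\sqrt{18}\,\tau$ of their approximants. No two of these share an approximant, because $2\sqrt{18}<9$. Hence $\ln|\Theta|\le K'+\ln2\le K$, for a suitable $C$.

**Choosing representatives.** A maximal $9\tau$-separated set therefore has at most $e^K$ members. It partitions $\mathcal G$ into at most $e^K$ parts, within each of which the consensus functions are at most $18\tau$ apart. From each part choose $g^*$ that minimizes $\mathbb E\,g_{x'}(x)^2$ up to $\tau$. These choices form $\mathcal G_\epsilon$. Since

$$
\mathsf{MNF}(f,g)=\|f\|^2-2\langle f,\bar g\rangle+\mathbb E\,g_{x'}(x)^2,
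$$

every $g$ in the part of $g^*$ satisfies $\mathsf{MNF}(f,g^*)\le\mathsf{MNF}(f,g)+37\tau$ for all $f$. ∎

## C Remaining Proofs

**Proof of Proposition 4.1.** Let $E$ be the union of the balls of squared radius $(\sigma^2+\frac12)d$ around the training points. Let $g_{x'}$ be the constant function with value $\mathbf 1_E(x')$. By chi-squared tail bounds, a source drawn around a training point misses $E$ with probability at most $e^{-cd}$.

A fresh source has law $\mathcal N(0,(1+\sigma^2)I)$. Among balls of a given radius, the centered one has the largest mass under this law. So a fresh source lies in $E$ with probability at most $me^{-cd}$. This proves the first claim. For the second, let $f$ be the indicator of the training inputs. ∎

**Proof of Theorems 2 and 4.** All losses lie in $[0,4]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\mathsf{MSE}(\bar g)-\mathsf{MSE}_S(\bar g)|\le\Gamma$ for all $g\in\mathcal G_\epsilon$. Jensen's inequality gives

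$$
(f(x)-\bar g(x))^2\le\mathbb E[(f(x)-g_{x'}(x))^2\mid x].\tag{4}
$$

As in Li et al., we combine

$$
\mathsf{MSE}(f)\le2\,\mathsf{MNF}(f,g)+2\,\mathsf{MSE}(\bar g),\qquad\mathsf{MSE}_S(\bar g)\le2\,\mathsf{MSE}_S(f)+2\,\mathsf{MNF}_S(f,g)
$$

to obtain the first claim of Theorem 2. The second follows from $\mathsf{MSE}(h)-\mathsf{MSE}(f^*)=\|h-f^*\|^2$, inequality (4) and Theorem 1. For Theorem 4, apply the same concentration bound to the right side of (4), and then use Theorem 1. ∎

**Proof of Theorem 3.** Write $f=f^*$. We split the model into independent blocks $Z_1,\dots,Z_J$. In the Gaussian case these are the $J$ equal-length Brownian increments. In the masked case, we assign each pair $(X_i,R_i)$ to a uniformly random block and condition on the assignment. We regard functions of $x$ as functions of $Z$.

For each $j$, a source with the correct joint law can be generated from the other blocks $Z_{-j}$, the assignment and independent randomness. This is because $Z_{-j}$ yields an observation at level $1/J\le1/r$. Averaging also over the assignment,

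$$
\mathbb E\inf_{h\in\mathcal G_{\rm local}}\mathbb E[(f-h)^2\mid Z_{-j}]\le\mathsf{MNF}^*(f).\tag{5}
$$

Draw $n=\lceil(24J/\epsilon)^2k_0\rceil$ independent copies $Z_j^1,\dots,Z_j^n$ of each block. Let $f_0$ be $f$ rounded to one of $\lceil2/\epsilon\rceil$ values, with error at most $\epsilon/2$.

Define $f_j$ recursively. For each $z_{-j}$, fit $f_{j-1}$ by least squares on the points $(z_{-j},Z_j^i)$, $i\le n$, using the convex hull of $\mathcal G_{\rm local}$. Let $f_j(z_{-j},\cdot)$ be the fitted function. We write the argument for exact fits. By separability, they can be approximated arbitrarily well by measurable choices.

On these $n$ points, convexity gives $\langle f_{j-1}-f_j,h-f_j\rangle_n\le0$ for every $h\in\mathcal G_{\rm local}$. Apply the identity

$$
\|w-u\|^2+\|w-v\|^2-\|w\|^2=\|w-u-v\|^2-2\langle u,v\rangle
$$

with $w=f-f_j$, $u=f_{j-1}-f_j$ and $v=h-f_j$. It gives

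$$
\|f-f_j\|_n^2\le\|f-f_{j-1}\|_n^2+\|f-h\|_n^2.
$$

The function $f_{j-1}$ does not depend on the copies of block $j$. Taking convex hulls preserves Rademacher complexity, and the loss is $4$-Lipschitz. Symmetrization, contraction and (5) therefore give

$$
\mathbb E\|f-f_j\|^2\le\mathbb E\|f-f_{j-1}\|^2+\mathsf{MNF}^*(f)+8\sqrt{k_0/n}.
$$

Hence $\mathbb E\|f-f_J\|^2\le J\,\mathsf{MNF}^*(f)+7\epsilon/12$. By Jensen's inequality, the predictor $\mathbb E_Z[f_J(Z)\mid x]$ does at least as well.

This predictor is determined by the values of $f_0$ on the grid of $n^J$ sampled points. Enumerate all $\lceil2/\epsilon\rceil^{n^J}$ possible values, which requires no labels. Empirical risk minimization over the resulting predictors adds expected error $O(\sqrt{n^J\ln(3/\epsilon)/m})$. This is at most $\epsilon/3$ for the stated $m$. ∎

**Proof of Theorem 5.** Take $j$ disjoint blocks $x^{(1)},\dots,x^{(j)}$ of $b=\lfloor d/j\rfloor\ge7j$ coordinates each. Let $\phi(x)=x^{(1)}\otimes\dots\otimes x^{(j)}\in\mathbb R^N$, so that $\mathbb E\,\phi\phi^\top=I$. Draw $w\sim\mathcal N(0,I_N)$ and set

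$$
p(x)=\sqrt{\lambda/N}\,\langle w,\phi(x)\rangle,\qquad f=\mathrm{clip}(p).
$$

*A good explainer exists.* Write $x=u+v$ with $u=\mathbb E[x\mid x']$. In both settings, $\mathbb Eu_i^2=1-1/r$, $\mathbb Ev_i^2=1/r$ and $\mathbb Eu_iv_i=0$. Expand $\phi=\sum_{T\subseteq[j]}\phi_T$, where $\phi_T$ uses $v$ in the blocks of $T$ and $u$ in the others. These terms are orthogonal in $L^2$, and

$$
\mathbb E|\phi_T|^2=Nr^{-|T|}(1-1/r)^{j-|T|}.
$$

Given $x'$, keeping only the terms with $|T|\le s$ turns $p$ into a polynomial of degree at most $s$ in $x$. Its mean squared distance from $p$ is $\lambda(1-\alpha)$. Clipping does not increase distances, so $\mathbb E\,\mathsf{MNF}^*(f)\le\lambda(1-\alpha)$.

*The model is not small.* We have $\mathbb Ep^2=\lambda$ and $\mathbb Ep^4\le3\lambda^2(1+2/b)^j\le4\lambda^2$. Since $\min(y,1)\ge y-y^2/4$ for $y\ge0$, it follows that $\mathbb Ef^2\ge\lambda-\lambda^2$.

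*The sample reveals little.* Let $P$ be the projection onto the span of $\phi(x_1),\dots,\phi(x_m)$. Give the learner the training inputs and $Pw$, which together determine the labels. Given this information and $(x,x')$, the value $p(x)$ is $\sqrt{\lambda/N}\langle Pw,\phi(x)\rangle$ plus a centered Gaussian.

Clipping is odd and $1$-Lipschitz. So the conditional mean of $f(x)$ has absolute value at most $\sqrt{\lambda/N}\,|\langle Pw,\phi(x)\rangle|$. Its second moment is at most $\lambda\,\mathbb E\operatorname{tr}P/N\le\lambda m/N$. The conditional mean minimizes squared error, and therefore

$$
\mathbb E\,\mathsf{MNF}(f,\hat g)\ge\mathbb Ef^2-\lambda m/N\ge\lambda(1-\lambda-m/N).\qquad∎
$$
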